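\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsfonts}
\usepackage{amsthm}
\usepackage{geometry}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\title{\textbf{Sequential universality of topological DeepONets}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Topological DeepONets with any continuous nonpolynomial activation approximate
a continuous operator on each given compact subset of a locally convex space
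$X$. We ask when one sequence of these networks converges to the operator on
all compact sets at once. For the standard activations we prove that such a
sequence exists on every separable metrizable space and on the spaces of test
functions and distributions. No approximation property is needed. Unlike
density, this property depends on the activation. On a separable metrizable
space, all nonpolynomial activations have it if and only if there is a base of
neighborhoods of zero that are closed for a single continuous norm. On every
other such space, a non-oscillating activation has it if and only if it
generates a bounded nonconstant network in one variable. Thus ReLU succeeds on
$C(\R)$ and the exponential fails. The property also holds on some nonseparable
spaces, such as $\ell_1(\omega_1)$. For inputs that are functions of bounded
variation, measures, or almost periodic functions, it is independent of ZFC.
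\end{abstract}

\section{Introduction}

Operator learning is concerned with the approximation of nonlinear mappings
\[
G:X\longrightarrow C(K;\R^m),
\]
where $X$ is an infinite-dimensional space of inputs and $K\subset\R^d$ is
compact. A DeepONet \cite{Lu} represents $G(u)(y)$ by a finite sum of products.
One factor, the branch, is a neural network applied to measurements of $u$.
The other, the trunk, is a neural network in $y$. The universality of this
scheme for inputs that are continuous functions was proved by Chen and Chen
\cite{Chen}.

Ismailov \cite{Ism} introduced \emph{topological DeepONets}, for which $X$ is
any locally convex space and the measurements, or sensors, are continuous
linear functionals. He proved that they approximate every continuous operator
on every compact set $V\subset X$, provided that the activation is a continuous
Tauber--Wiener function. The architecture was developed further in
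\cite{Shukla}, and related theorems for locally convex spaces appear in
\cite{OP,Zappala}.

In Ismailov's theorem the compact set is chosen first and the networks depend
on it. If $X=\R^n$, this dependence is removed by exhausting $X$ with balls. An
infinite-dimensional Fr\'echet space has no exhaustion by a sequence of compact
sets. The theorem therefore leaves open whether $G$ is the limit of any
sequence of DeepONets, even pointwise. Such a sequence is necessary for any
procedure that is to produce models of growing size which converge on every
input.

Approximating sequences that do not depend on the compact set were constructed
by Schwab, Stein and Zech \cite{SSZ} on separable Hilbert spaces. G\"odeke and
Fernsel \cite{GF} studied this form of approximation systematically and showed
that, for abstract families of maps, it is stronger than density. They obtained
it for encoder--decoder architectures under the assumption that the identity
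map is a limit of suitable encoder--decoder pairs. This covers separable normed
spaces with the bounded approximation property and a number of metric spaces.
Liu and Shen \cite{LS} construct nonlinear pairs of this kind on separable
Banach spaces that are approximable in the sense of Kalton.

The purpose of this paper is to study the question for topological DeepONets,
where the sensors must be linear and the input space may be non-normable,
non-metrizable or nonseparable. We call the networks \emph{sequentially
universal} on $X$ if every continuous operator is the limit of a sequence of
them, uniformly on each compact set. Density holds for all spaces and all
nonpolynomial activations, but sequential universality turns out to depend on
both.

We first characterize the individual operators that are such limits. The
construction does not reconstruct the input from its measurements, so it needs
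no approximation property. For the usual activations, it gives sequential
universality on all separable metrizable spaces and on the spaces
$\mathcal{D}(U)$, $\mathcal{S}'(\R^n)$ and $\mathcal{D}'(U)$.

Next we determine the separable metrizable spaces, and the families of sensors,
for which every Tauber--Wiener activation is sequentially universal. The
Schwartz space is one of these spaces, while $\R^{\N}$, $C(\R)$ and
$C^\infty(U)$ are not. On the remaining spaces the activation must generate a
bounded nonconstant network in one variable. This condition is also sufficient
for activations that do not oscillate at infinity. In particular, the
exponential networks on which the density proof of \cite{Ism} is based are not
sequentially universal on $C(\R)$.

Finally, for a class of nonseparable normed spaces we show that sequential
universality is equivalent to a combinatorial property of a cardinal. It
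follows that the usual axioms of set theory do not decide whether every
continuous operator on $BV(0,1)$ is the limit of a sequence of DeepONets. This
part builds on the work of Fremlin \cite{Fremlin} and of Avil\'es, Plebanek and
Rodr\'iguez \cite{APR} on measurability in Banach spaces.

Section~2 contains the definitions and the criterion for an individual
operator. Section~3 proves the three main theorems and their corollaries.
Section~4 applies them to concrete spaces and activations.

\section{Sequences of topological networks on locally convex spaces}

In this section we fix the terminology and describe the limits of sequences of
topological DeepONets.

Below, $X$ is a real Hausdorff locally convex space and $F$ is a linear
subspace of its dual $X^*$. The elements of $F$ are the available sensors, and
$F=X^*$ when no subspace is mentioned. We write $w(F)$ for the weakest topology
on $X$ in which all of them are continuous. For a continuous seminorm $p$ on
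$X$, put
\[
F_p=\{\ell\in F:\ |\ell|\le Cp\ \text{for some constant } C\}.
\]
We fix a nonempty compact set $K\subset\R^d$ and an integer $m\ge1$. The space
$Y=C(K;\R^m)$ carries the norm $\|h\|=\max_{y\in K}\max_{i\le m}|h_i(y)|$. Let
$\mathcal{B}$ be the countable family of closed balls in $Y$ with positive
rational radii and centers in a fixed countable dense set.

An \emph{activation} is a continuous nonpolynomial function $\sigma:\R\to\R$.
By \cite{Leshno}, the span of the functions $\sigma(\omega\cdot z+\zeta)$ is
then dense in the continuous functions on every compact subset of a Euclidean
space. Thus our activations are exactly the continuous Tauber--Wiener
functions.

\begin{definition}[Topological DeepONet \cite{Ism}]
A \emph{topological network} with sensors in $F$ is a function
\[
H(u)=\sum_{i=1}^{r}c_i\,\sigma(\ell_i(u)-\theta_i),
\qquad \ell_i\in F,\quad c_i,\theta_i\in\R .
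\]
A \emph{$(\sigma,F)$-DeepONet} is an operator $\widehat G:X\to Y$ of the form
\[
\widehat G(u)(y)=\sum_{k=1}^{N}b_k(u)\,\sigma(\omega_k\cdot y+\zeta_k),
\]
where the components of each $b_k:X\to\R^m$ are such networks.
\end{definition}

\begin{definition}[Sequential universality]
Let $D\subset X$ be nonempty. An operator $G:D\to Y$ is a
\emph{$(\sigma,F)$-limit} if there is a sequence of $(\sigma,F)$-DeepONets
$G_n$ such that
\[
\lim_{n\to\infty}\ \sup_{u\in V}\|G_n(u)-G(u)\|=0
\qquad\text{for every compact } V\subset D.
\]
The pair $(\sigma,F)$ is \emph{sequentially universal} on $X$ if every
continuous $G:X\to Y$ is a $(\sigma,F)$-limit. When $F=X^*$ we apply this term
to $\sigma$.
\end{definition}

\begin{remark}\label{rem:scalar}
If $(\sigma,F)$ is sequentially universal, then every continuous $f:X\to\R$ is
the limit of a sequence of topological networks with sensors in $F$, uniformly
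on compact sets. To see this, approximate $G(u)(y)=(f(u),\dots,f(u))$ and
evaluate the first component at a fixed point of $K$.
\end{remark}

The relevant properties of $\sigma$ concern the behavior at infinity of the
univariate networks
\[
\mathcal{N}_\sigma=\operatorname{span}\{t\mapsto\sigma(wt-\theta):\ w,\theta\in\R\}.
\]

\begin{definition}[Localizing and non-oscillating activations]
An activation $\sigma$ is \emph{localizing} if $\mathcal{N}_\sigma$ contains a
nonzero function that tends to zero at $\pm\infty$. It is
\emph{non-oscillating} if every bounded function in $\mathcal{N}_\sigma$ has
limits at $+\infty$ and $-\infty$. The pair $(\sigma,F)$ is \emph{admissible}
if $\sigma$ is localizing or if $F=F_p$ for some continuous seminorm $p$.
\end{definition}

On a normed space every pair is admissible.

\begin{remark}\label{rem:act}
Suppose that at each of $\pm\infty$ the difference between $\sigma$ and some
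polynomial tends to zero. Then the finite differences of $\sigma$ of a
sufficiently high order vanish at infinity. They are not all zero, since
$\sigma$ is not a polynomial. Hence ReLU and its powers, continuous sigmoids,
softplus, GELU and the Gaussian are localizing.

Every activation given on finitely many intervals by formulas involving
arithmetic operations, $\exp$ and $\log$ is non-oscillating, because all such
functions are eventually monotone \cite{Wilkie}. A non-oscillating $\sigma$ is
localizing if and only if $\mathcal{N}_\sigma$ contains a bounded nonconstant
function $\rho$. Indeed, $\rho(t+1)-\rho(t)$ then vanishes at infinity, and it
is nonzero because a periodic function with a limit is constant.
\end{remark}

We use the following theorem of van Nuland \cite[Section~3]{vN}. If $\sigma$ is
localizing, then every continuous function on $\R^r$ that vanishes at infinity
is a limit, uniformly on all of $\R^r$, of linear combinations of the functions
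$\sigma(\omega\cdot z+\zeta)$.

A map from $X$ into $Y$ or $\R$ is \emph{$F$-cylindrical} if it has the form
$\Psi(\ell_1,\dots,\ell_r)$, with $\ell_i\in F$ and $\Psi$ continuous on
$\R^r$. Our first theorem replaces a convergent sequence of cylindrical maps by
a sequence of networks. Theorem~\ref{thm:tri} will show that this is impossible
without some hypothesis on $(\sigma,F)$.

\begin{theorem}\label{thm:cyl}
Let $(\sigma,F)$ be admissible. If $F$-cylindrical maps $\Phi_n:X\to Y$
converge to $G:D\to Y$ uniformly on the compact subsets of $D$, then $G$ is a
$(\sigma,F)$-limit.
\end{theorem}

\begin{proof}
Let $\Psi:\R^r\to Y$ be continuous with compact support, and let $T:X\to\R^r$
have coordinates in $F$. By a partition of unity, $\Psi$ is a uniform limit of
finite sums $\sum_i\eta_i(z)h_i$, where $h_i\in Y$ and the scalar functions
$\eta_i$ are continuous with compact support. By \cite{Leshno} we may take the
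components of the $h_i$ to be linear combinations of functions
$\sigma(\omega\cdot y+\zeta)$. Approximating the $\eta_i$ by networks, we see
that $\Psi\circ T$ can be approximated by $(\sigma,F)$-DeepONets uniformly on
any set on which $T$ is bounded. If $\sigma$ is localizing, van Nuland's
theorem makes the approximation uniform on $X$.

Suppose that $F=F_p$, and write $\Phi_n=\Psi_n\circ T_n$. The map $T_n$ is
bounded on $\{p\le n\}$. After multiplying $\Psi_n$ by a cutoff function, we
obtain a DeepONet $G_n$ with $\|G_n-\Phi_n\|\le1/n$ on $\{p\le n\}$. Every
compact set lies in $\{p\le n\}$ for large $n$, so this case is proved.

Now suppose that $\sigma$ is localizing. Choose $\ell_1,\ell_2,\dots\in F$ and
integers $1\le r_1\le r_2\le\cdots$ such that $\Phi_k$ is a continuous function
of $\ell_1,\dots,\ell_{r_k}$. Let $\chi:\R\to[0,1]$ be continuous, compactly
supported and equal to $1$ on $[-1,1]$. Put $\Phi_0=0$ and
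\[
\chi_{k,n}=\prod_{j=1}^{r_k}\chi(\ell_j/n),
\qquad
\Lambda_n=\sum_{k=1}^{n}\chi_{k,n}\,(\Phi_k-\Phi_{k-1}).
\]
The $k$th summand is a compactly supported continuous function of
$\ell_1,\dots,\ell_{r_k}$. Hence there is a DeepONet $G_n$ with
$\|G_n-\Lambda_n\|\le1/n$ on $X$. Summation by parts gives
\begin{equation}\label{eq:abel}
\Lambda_n=\sum_{k=1}^{n-1}(\chi_{k,n}-\chi_{k+1,n})\,\Phi_k+\chi_{n,n}\,\Phi_n .
\end{equation}
The coefficients here are nonnegative and their sum is $\chi_{1,n}$.

Let $V\subset D$ be compact and let $\varepsilon>0$. Choose $k_0$ such that
$\|\Phi_k-G\|\le\varepsilon$ on $V$ for all $k\ge k_0$. For large $n$ we have
$\chi_{1,n}=\dots=\chi_{k_0,n}=1$ on $V$. By \eqref{eq:abel}, $\Lambda_n(u)$ is
then a convex combination of $\Phi_{k_0}(u),\dots,\Phi_n(u)$ for every
$u\in V$. Thus $\|G_n-G\|\le\varepsilon+1/n$ on $V$.
\end{proof}

\begin{definition}[Zero set]
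An \emph{$F$-zero set} is the set of common zeros of countably many scalar
$F$-cylindrical functions.
\end{definition}

If $F_0\subset F$ is countable, then $w(F_0)$ has a countable base of sets of
the form $\{\psi\ne0\}$ with $\psi$ cylindrical. Hence every $w(F_0)$-closed
set is an $F$-zero set.

The next theorem is a counterpart, for uniform convergence on compact sets, of
the classical Lebesgue--Hausdorff description of functions of the first Baire
class.

\begin{theorem}\label{thm:crit}
Let $(\sigma,F)$ be admissible and let $G:D\to Y$ be continuous. Then $G$ is a
$(\sigma,F)$-limit if and only if there is a countable family $\mathcal{Z}$ of
$F$-zero sets with the following property: for every $\varepsilon>0$, every
compact $V\subset D$ is covered by finitely many $Z\in\mathcal{Z}$ satisfying
\[
\diam G(Z\cap D)\le\varepsilon .
\]
\end{theorem}

\begin{proof}
Suppose that DeepONets $G_n$ converge to $G$ uniformly on compact subsets of
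$D$. For $B\in\mathcal{B}$ and $N\ge1$, the set
\[
Z_{B,N}=\{u\in X:\ \dist(G_n(u),B)=0\ \text{for all } n\ge N\}
\]
is an $F$-zero set, and $G(Z_{B,N}\cap D)\subset B$. Given $V$ and
$\varepsilon$, cover $G(V)$ by finitely many balls from $\mathcal{B}$ of one
radius $\delta\le\varepsilon/4$. Choose $N$ such that $\|G_n-G\|\le\delta$ on
$V$ for $n\ge N$. The sets $Z_{B,N}$ belonging to the concentric balls of
radius $2\delta$ form the required cover.

Conversely, let $\mathcal{Z}$ be given. List as $Z_1,Z_2,\dots$, with
repetitions if necessary, those of its members for which $G(Z\cap D)$ is
nonempty and bounded. Choose $h_i\in G(Z_i\cap D)$, put
$\delta_i=\diam G(Z_i\cap D)$, and let $B_i$ be the closed ball with center
$h_i$ and radius $\delta_i$. Define $P_i:Y\to B_i$ by
\[
P_ih=h_i+\max\{-\delta_i,\min\{\delta_i,h-h_i\}\},
\]
where the operations act pointwise and componentwise. The map $P_i$ is
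$1$-Lipschitz and is the identity on $B_i$.

Write $Z_i=\bigcap_j\{\psi_{i,j}=0\}$ with $F$-cylindrical $\psi_{i,j}$, and set
\[
a_{i,n}=\max\Bigl\{0,\ 1-n\sum_{j\le n}|\psi_{i,j}|\Bigr\}.
\]
As $n\to\infty$, these functions decrease to the indicator function of $Z_i$.
For fixed $n$, define maps $X\to Y$ by $\Phi_{n,n}=0$ and
\[
\Phi_{n,i-1}=(1-a_{i,n})\,\Phi_{n,i}+a_{i,n}\,P_i\Phi_{n,i},
\qquad i=n,n-1,\dots,1 .
\]
They are all $F$-cylindrical. Since $P_i$ is $1$-Lipschitz, for $u\in D$ we have
\begin{equation}\label{eq:step}
\|\Phi_{n,i-1}(u)-G(u)\|\le\|\Phi_{n,i}(u)-G(u)\|+e_{i,n}(u),
\end{equation}
where
\[
e_{i,n}(u)=a_{i,n}(u)\,\|P_iG(u)-G(u)\| .
\]
The second factor vanishes on $Z_i\cap D$, and the first decreases to zero
outside $Z_i$. By Dini's theorem, for each fixed $i$ we have $e_{i,n}\to0$
uniformly on compact subsets of $D$.

Let $V\subset D$ be compact and let $\varepsilon>0$. Choose $I$ such that every
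$u\in V$ lies in some $Z_j$ with $j\le I$ and $\delta_j\le\varepsilon$. For such
$u$ and $j$, and for $n\ge I$, we have $a_{j,n}(u)=1$. Hence both
$\Phi_{n,j-1}(u)$ and $G(u)$ belong to $B_j$. Applying \eqref{eq:step} for
$i<j$, we obtain
\[
\sup_{u\in V}\|\Phi_{n,0}(u)-G(u)\|
\le2\varepsilon+\sum_{i<I}\sup_{u\in V}e_{i,n}(u).
\]
The last sum tends to zero. Therefore $\Phi_{n,0}\to G$ uniformly on compact
sets, and Theorem~\ref{thm:cyl} applies.
\end{proof}

\section{Sequential universality and operator approximation}

We now apply Theorem~\ref{thm:crit} to all continuous operators on a given
space. Two notions are needed, one for the sensors and one for the domain.

\begin{definition}[Norming sensors]
The subspace $F$ is \emph{norming} if $X$ has a base of neighborhoods of zero
that are $w(F)$-closed.
\end{definition}

For a normed space this is the usual notion. The full dual $X^*$ is always
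norming, since closed convex sets are weakly closed.

\begin{definition}[$k$-network]
A family $\mathcal{M}$ of subsets of a topological space $D$ is a
\emph{$k$-network} if, whenever a compact set $V$ lies in an open set $O$,
there are finitely many members of $\mathcal{M}$ that cover $V$ and lie in $O$.
\end{definition}

The regular spaces with a countable $k$-network are the $\aleph_0$-spaces of
Michael \cite{Michael}. This class contains the separable metrizable spaces and
is closed under taking subspaces.

\begin{theorem}\label{thm:pos}
Let $(\sigma,F)$ be admissible, let $F$ be norming, and let $D\subset X$ have a
countable $k$-network. Then every continuous operator $G:D\to Y$ is a
$(\sigma,F)$-limit. Moreover, all sensors can be taken from the span of a
countable subset of $F$ that does not depend on $G$.
\end{theorem}

\begin{proof}
Let $\mathcal{M}$ be a countable $k$-network in $D$. Fix $M\in\mathcal{M}$ and
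let $\overline M$ be its $w(F)$-closure in $X$. For each
$u\in D\setminus\overline M$ there is an $F$-cylindrical function $\psi$ that
vanishes on $\overline M$ but not at $u$. There is then $M'\in\mathcal{M}$ with
$u\in M'\subset\{\psi\ne0\}$. Keep one function $\psi$ for each set $M'$ that
occurs in this way. The common zeros of these countably many functions form an
$F$-zero set $Z_M$ with
\[
Z_M\cap D=\overline M\cap D .
\]

We check that the family $\{Z_M:M\in\mathcal{M}\}$ satisfies the condition of
Theorem~\ref{thm:crit} for every continuous $G$. Let $V\subset D$ be compact
and let $\varepsilon>0$. Since $F$ is norming, every $u\in V$ has a
neighborhood $W_u$ in $X$ that is $w(F)$-closed and satisfies
$\diam G(W_u\cap D)\le\varepsilon$. Choose a compact neighborhood $V_u$ of $u$
in $V$ that lies in the interior of $W_u$. Finitely many $V_u$ cover $V$. Each
of them is covered by finitely many $M\in\mathcal{M}$ with $M\subset W_u$, and
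for these sets
\[
M\subset Z_M\cap D\subset W_u .
\]
This is the required cover. The sets $Z_M$ involve only countably many
functionals, so Theorem~\ref{thm:crit} can be applied with their span in place
of $F$.
\end{proof}

For separable metrizable spaces we can say how far the hypotheses on $\sigma$
and $F$ are necessary.

\begin{theorem}\label{thm:tri}
Let $X$ be separable and metrizable, and let $F$ be a subspace of $X^*$.
\begin{itemize}
\item[1)] If $F$ is not norming, then $(\sigma,F)$ is not sequentially
universal for any activation $\sigma$.
\item[2)] If $F_p$ is norming for some continuous seminorm $p$, then
$(\sigma,F)$ is sequentially universal for every activation $\sigma$.
\item[3)] In the remaining case, $(\sigma,F)$ is sequentially universal if
$\sigma$ is localizing, and is not if every bounded function in
$\mathcal{N}_\sigma$ is constant. In particular, for non-oscillating $\sigma$
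it is sequentially universal if and only if $\mathcal{N}_\sigma$ contains a
bounded nonconstant function.
\end{itemize}
\end{theorem}

\begin{proof}
The positive assertions follow from Theorem~\ref{thm:pos}, applied to $F_p$ in
case 2) and to $F$ in case 3). The last sentence follows from the others by
Remark~\ref{rem:act}. It remains to prove the two negative assertions.

Assume that $(\sigma,F)$ is sequentially universal. Let the seminorms
$p_1\le p_2\le\cdots$ generate the topology of $X$, and put
\[
W_j=\{p_j\le1/j\},
\qquad
f(u)=\sum_{j=1}^\infty2^{-j}\min\{1,p_j(u)\}.
\]
The sets $W_j$ form a base of neighborhoods of zero, and so do the sets
$\{f\le\varepsilon\}$. By Remark~\ref{rem:scalar}, there are networks $H_n$
with sensors in $F$ that converge to $f$ uniformly on compact sets.

For every $\varepsilon>0$ there is $j$ such that
\begin{equation}\label{eq:local}
|H_n(u)|\le\varepsilon\qquad\text{for all } u\in W_j \text{ and } n\ge j .
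\end{equation}
Otherwise there would be $u_j\in W_j$ and $n_j\ge j$ with
$|H_{n_j}(u_j)|>\varepsilon$. This is impossible, because the set
$\{0,u_1,u_2,\dots\}$ is compact and $f(u_j)\to f(0)=0$. Clearly
\eqref{eq:local} persists when $j$ is increased.

Each $H_n$ is $w(F)$-continuous, so \eqref{eq:local} holds on the
$w(F)$-closure of $W_j$. Letting $n\to\infty$, we see that this closure lies in
$\{f\le\varepsilon\}$. Hence $F$ is norming, which proves 1).

Now assume in addition that every bounded function in $\mathcal{N}_\sigma$ is
constant. We show that some $F_p$ is norming. By \eqref{eq:local} there are a
continuous seminorm $p$ and an index $n_0$ such that $|H_n|\le1$ on
$O=\{p<1\}$ for all $n\ge n_0$. We claim that each of these $H_n$ agrees on
$O$ with a $w(F_p)$-continuous function $\widetilde H_n$ on $X$.

Choose a basis of the span of the sensors of $H_n$. Then $H_n=\eta\circ T$,
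where $T:X\to\R^r$ is surjective with coordinates in $F$, and $\eta$ is a
network on $\R^r$. The seminorm
\[
q(z)=\inf\{p(u):Tu=z\}
\]
satisfies $T(O)=\{q<1\}$. If $q(z)<1$ and $q(z')=0$, the whole line $z+\R z'$
lies in $T(O)$. The function $t\mapsto\eta(z+tz')$ is therefore a bounded
element of $\mathcal{N}_\sigma$, and so it is constant. Let $Q$ be a linear
projection of $\R^r$ with kernel $\{q=0\}$. We have shown that
$\eta(Qz)=\eta(z)$ on $T(O)$. Since $q$ is a norm on the range of $Q$, there is
a constant $C$ with
\[
|QTu|\le C\,q(QTu)=C\,q(Tu)\le C\,p(u),\qquad u\in X.
\]
Thus the coordinates of $QT$ lie in $F_p$, and
$\widetilde H_n=\eta\circ Q\circ T$ proves the claim.

Let $\varepsilon$ be so small that $\{f\le\varepsilon\}\subset\{p\le1/2\}$.
Choose $j\ge n_0$ such that \eqref{eq:local} holds and $W_j\subset O$. Let $W$
be the $w(F_p)$-closure of $W_j$. Then $|\widetilde H_n|\le\varepsilon$ on $W$
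for $n\ge j$, and consequently
\[
W\cap O\subset\{f\le\varepsilon\}\subset\{p\le1/2\}.
\]
The set $W$ is convex and contains zero. If it contained a point with $p\ge1$,
it would contain one with $p=3/4$, contrary to the last inclusion. Hence
$W\subset O$, and so $W\subset\{f\le\varepsilon\}$. Thus $F_p$ is norming,
which is excluded in case 3).
\end{proof}

When all continuous functionals are allowed as sensors, the theorem takes the
following form.

\begin{corollary}\label{cor:exp}
For a separable metrizable locally convex space $X$, the following are
equivalent:
\begin{itemize}
\item[(a)] every activation is sequentially universal on $X$;
\item[(b)] the activation $e^t$ is sequentially universal on $X$;
\item[(c)] $X$ has a continuous norm $p$ and a base of neighborhoods of zero
that are closed with respect to $p$.
\end{itemize}
If these conditions fail, a non-oscillating activation $\sigma$ is sequentially
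universal on $X$ if and only if $\mathcal{N}_\sigma$ contains a bounded
nonconstant function.
\end{corollary}

\begin{proof}
Let $F=X^*$ and let $p$ be a continuous seminorm. By the Hahn--Banach theorem,
a convex set has the same closure for $p$ and for $w(F_p)$. Hence $F_p$ is
norming if and only if $X$ has a base of $p$-closed neighborhoods of zero. Each
such neighborhood contains the kernel of $p$, so $p$ is then a norm. Thus (c)
describes case 2) of Theorem~\ref{thm:tri}, and case 1) does not occur. It
remains to note that a finite sum $\sum c_ie^{w_it}$ with real exponents is
bounded on $\R$ only if it is constant.
\end{proof}

\begin{remark}
Condition (c) is closely related to property $(y)$ of \"Onal and Terzio\u{g}lu
\cite{OT} in the structure theory of locally convex spaces. When it fails,
depth affects universality. Branch networks with activation $e^t$ and
\emph{two} hidden layers contain all shallow networks with the localizing
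activation $\exp(-e^t)$. The trunk enters our proofs only through its density
in $Y$, so these deeper exponential DeepONets are sequentially universal, while
the shallow ones are not.
\end{remark}

We turn to nonseparable normed spaces. Here the activation plays no role. The
difficulty is that a sequence of networks uses only countably many sensors.

Let $\Gamma$ be an infinite set. We identify the compact space
$2^\Gamma=\{0,1\}^\Gamma$ with the family of all subsets of $\Gamma$. An
algebra $\mathcal{A}$ of subsets of $\Gamma$ is the base of a topology on
$\Gamma$. We call a subset of $\Gamma^k$ \emph{$\mathcal{A}$-closed} if it is
closed in the corresponding product topology.

\begin{definition}[Rectangle property]
The set $\Gamma$ has the \emph{rectangle property} if, for every $k\ge1$ and
every $A\subset\Gamma^k$, there is a countable algebra $\mathcal{A}$ such that
$A$ is a countable union of $\mathcal{A}$-closed sets.
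\end{definition}

\begin{theorem}\label{thm:nonsep}
Let $X$ be a normed space and let $\sigma$ be any activation.
\begin{itemize}
\item[1)] If $\Gamma$ has the rectangle property and $X$ embeds isomorphically
into $C(2^\Gamma)$, then every continuous operator $G:D\to Y$, $D\subset X$, is
a $(\sigma,X^*)$-limit.
\item[2)] If $X$ contains an isomorphic copy of $\ell_1(\Gamma)$, and every
bounded Lipschitz function on $X$ is the pointwise limit of a sequence of
topological networks, then $\Gamma$ has the rectangle property.
\end{itemize}
Consequently, if $X$ contains $\ell_1(\Gamma)$ and embeds into $C(2^\Gamma)$,
then $\sigma$ is sequentially universal on $X$ if and only if $\Gamma$ has the
rectangle property.
\end{theorem}

\begin{proof}
1) Sensors can be restricted to a subspace, so we may assume that
$X=C(2^\Gamma)$. Let $F$ be the span of the point evaluations $u\mapsto u(S)$,
$S\subset\Gamma$. We verify the condition of Theorem~\ref{thm:crit}.

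Apply the rectangle property to the diagonal of $\Gamma^2$, and let
$\mathcal{A}_0$ be the resulting algebra. It separates the points of $\Gamma$.
Indeed, if it did not separate $\beta$ from $\gamma$, every
$\mathcal{A}_0$-closed set containing $(\beta,\beta)$ would contain
$(\beta,\gamma)$. It follows that $\mathcal{A}_0$ is dense in $2^\Gamma$.

By a \emph{pattern} we mean a tuple
\[
\tau=(k,g,r,\delta,S_1,\dots,S_k,\Gamma_1,\dots,\Gamma_k),
\]
where $k\ge0$, $g:\{0,1\}^k\to\mathbb{Q}$, the numbers $r,\delta>0$ are
rational, and $S_i,\Gamma_i\in\mathcal{A}_0$. There are countably many
patterns. For $\alpha\in\prod_i\Gamma_i$, a one-point set when $k=0$, put
\[
g_\alpha(S)=g(1_S(\alpha_1),\dots,1_S(\alpha_k)),
\qquad
U_{\tau,\alpha}=\{v\in X:\|v-g_\alpha\|\le r\}.
\]
Let $W_{\tau,\alpha}$ be the set of all $v\in U_{\tau,\alpha}$ such that
\begin{equation}\label{eq:flip}
|v(S_i\triangle E)-v(S_i)|\ge\delta
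\qquad\text{whenever } 1\le i\le k \text{ and } \alpha_i\in E\subset\Gamma_i .
\end{equation}

\emph{Step 1. For every $u\in X$ and every rational $r>0$, there are a pattern
$\tau$ with this $r$ and a tuple $\alpha$ such that $u$ is an interior point of
$W_{\tau,\alpha}$.}

By uniform continuity, there is a finite $J\subset\Gamma$ with
$|u(S)-u(S\cap J)|<r/2$ for all $S$. Remove from $J$ every $\gamma$ such that
$u(S\triangle\{\gamma\})=u(S)$ for all $S$. This does not change the function
$S\mapsto u(S\cap J)$. Let $\alpha_1,\dots,\alpha_k$ be the remaining elements.
Rounding the values $u(S\cap J)$ to rationals gives $g$ with
$\|u-g_\alpha\|<r$.

Since $\mathcal{A}_0$ is dense, there are $S_i\in\mathcal{A}_0$ and a rational
$\delta>0$ such that $|u(S_i\triangle\{\alpha_i\})-u(S_i)|>3\delta$ for all
$i$. By continuity, there are finite sets $J_i\ni\alpha_i$ such that
\[
|u(S_i\triangle E)-u(S_i)|>3\delta
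\qquad\text{whenever } E\cap J_i=\{\alpha_i\}.
\]
Choose $\Gamma_i\in\mathcal{A}_0$ with $\Gamma_i\cap J_i=\{\alpha_i\}$. Then
$W_{\tau,\alpha}$ contains every $v$ with
$\|v-u\|<\min\{\delta,\,r-\|u-g_\alpha\|\}$.

\emph{Step 2. Let $\tau$ be a pattern, let $\mathcal{A}\supset\mathcal{A}_0$ be
a countable algebra, and let $A\subset\prod_i\Gamma_i$ be $\mathcal{A}$-closed.
Then there is an $F$-zero set $Z$ with}
\begin{equation}\label{eq:sandwich}
\bigcup_{\alpha\in A}W_{\tau,\alpha}\ \subset\ Z\ \subset\
\bigcup_{\alpha\in A}U_{\tau,\alpha}.
\end{equation}

Let $Z$ be the closure of the left-hand union in $X$ for the topology of
pointwise convergence on $\mathcal{A}$. This topology is metrizable and is
defined by countably many elements of $F$, so $Z$ is an $F$-zero set. Let
$v\in Z$. There are $\alpha^n\in A$ and $v_n\in W_{\tau,\alpha^n}$ with
$v_n(S)\to v(S)$ for all $S\in\mathcal{A}$. Passing to a subsequence, we may
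assume that $1_S(\alpha^n_i)$ is eventually constant for every
$S\in\mathcal{A}$ and every $i$.

Fix $i$, and let $\mathcal{U}$ be the family of all $S\in\mathcal{A}$ that
contain $\alpha_i^n$ for large $n$. It is countable, is closed under finite
intersections, and contains $\Gamma_i$. Choose sets
$\Gamma_i=E_1\supset E_2\supset\cdots$ in $\mathcal{U}$ whose intersection $E$
equals $\bigcap\mathcal{U}$. Since $S_i$ and $S_i\triangle E_j$ belong to
$\mathcal{A}$, we may pass to the limit in \eqref{eq:flip} and obtain
\[
|v(S_i\triangle E_j)-v(S_i)|\ge\delta\qquad\text{for all } j .
\]
Now $E_j\to E$ in $2^\Gamma$ and $v$ is continuous. Hence
$v(S_i\triangle E)\ne v(S_i)$, so $E$ is nonempty. Choose $\alpha_i\in E$. For
each $S\in\mathcal{A}$, either $S$ or its complement belongs to $\mathcal{U}$.
Therefore $1_S(\alpha_i^n)\to1_S(\alpha_i)$.

Doing this for every $i$, we obtain a tuple $\alpha$, which belongs to $A$
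because $A$ is $\mathcal{A}$-closed. For $S\in\mathcal{A}$ we have
$g_{\alpha^n}(S)\to g_\alpha(S)$, and hence $|v(S)-g_\alpha(S)|\le r$. Since
$\mathcal{A}$ is dense in $2^\Gamma$, it follows that $v\in U_{\tau,\alpha}$.

\emph{Step 3. Construction of $\mathcal{Z}$.}
For every pattern $\tau$ and every $B\in\mathcal{B}$, put
\[
A_{\tau,B}=\Bigl\{\alpha\in\prod_i\Gamma_i:\ G(U_{\tau,\alpha}\cap D)\subset B\Bigr\}.
\]
By the rectangle property, this set is a countable union of
$\mathcal{A}$-closed sets for some countable algebra $\mathcal{A}$, which we
may enlarge to contain $\mathcal{A}_0$. Apply Step~2 to each of these closed
sets. By \eqref{eq:sandwich}, the resulting zero sets satisfy
$G(Z\cap D)\subset B$. Let $\mathcal{Z}$ be the countable family of all sets
obtained in this way.

Let $u\in D$ and $\varepsilon>0$. Choose $B\in\mathcal{B}$ of diameter at most
$\varepsilon$ with $G(u)$ in its interior. Choose a rational $r>0$ such that
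$G(v)\in B$ whenever $v\in D$ and $\|v-u\|\le2r$. For $\tau$ and $\alpha$ given
by Step~1, we have $\alpha\in A_{\tau,B}$. Hence $u$ is an interior point of
some $Z\in\mathcal{Z}$ with $\diam G(Z\cap D)\le\varepsilon$. Every compact
subset of $D$ is covered by finitely many such sets, and
Theorem~\ref{thm:crit} applies.

2) There are vectors $e_\gamma\in X$ such that
$\|\sum c_\gamma e_\gamma\|\ge\sum|c_\gamma|$ for all finite sums. For
$\alpha\in\Gamma^k$, put $u_\alpha=\sum_{i=1}^k2^ie_{\alpha_i}$. The
coefficients of $u_\alpha$ are integers whose binary expansions determine
$\alpha$. Hence $\|u_\alpha-u_\beta\|\ge1$ for $\alpha\ne\beta$. Given a
nonempty $A\subset\Gamma^k$, define
\[
f(u)=\max\bigl\{0,\ 1-\dist(u,\{u_\alpha:\alpha\in A\})\bigr\}.
\]
Then $f$ is bounded and Lipschitz, and $f(u_\alpha)=1_A(\alpha)$.

Let networks $H_n$ converge to $f$ pointwise. Let $\mathcal{A}$ be the
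countable algebra generated by the sets $\{\gamma:s<\ell(e_\gamma)<s'\}$, where
$s,s'$ are rational and $\ell$ is a sensor of some $H_n$. Each function
$\alpha\mapsto H_n(u_\alpha)$ is continuous for the product topology defined by
$\mathcal{A}$. Thus
\[
A=\bigcup_{N}\ \bigcap_{n\ge N}\{\alpha:\ H_n(u_\alpha)\ge1/2\}
\]
is a countable union of $\mathcal{A}$-closed sets.
\end{proof}

We record two consequences. As usual, $\omega_1$ is the first uncountable
ordinal and $\mathfrak{c}$ is the cardinality of $\R$.

\begin{corollary}\label{cor:omega1}
The set $\omega_1$ has the rectangle property. Hence every activation is
sequentially universal on every subspace of $C(2^{\omega_1})$, in particular on
$\ell_1(\omega_1)$.
\end{corollary}

\begin{proof}
We use the decomposition into graphs from the work of Kunen \cite{Kunen} and
Rao \cite{Rao}. Choose maps $\varphi_j:\omega_1\to\omega_1$ such that
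$\{\varphi_j(\beta):j\in\N\}=[0,\beta]$ for every $\beta$. Given
$A\subset\omega_1^k$ and $\mathbf{j}=(j_1,\dots,j_k)\in\N^k$, put
\[
E_{\mathbf{j}}=\{\beta:\ (\varphi_{j_1}(\beta),\dots,\varphi_{j_k}(\beta))\in A\}.
\]
Every tuple has a largest coordinate, so $A$ is the union of the countably many
sets
\begin{equation}\label{eq:graphs}
\{\alpha:\ \alpha_i\in E_{\mathbf{j}},\ \
\alpha_l=\varphi_{j_l}(\alpha_i)\text{ for } l=1,\dots,k\},
\qquad 1\le i\le k,\quad \mathbf{j}\in\N^k .
\end{equation}
Since $\omega_1\le\mathfrak{c}$, some countable algebra $\mathcal{A}_0$
separates the points of $\omega_1$. Let $\mathcal{A}$ be generated by
$\mathcal{A}_0$, the sets $E_{\mathbf{j}}$, and the sets $\varphi_j^{-1}(S)$
with $S\in\mathcal{A}_0$. The equality $\alpha_l=\varphi_j(\alpha_i)$ holds if
and only if $1_S(\alpha_l)=1_{\varphi_j^{-1}(S)}(\alpha_i)$ for all
$S\in\mathcal{A}_0$. Hence the sets \eqref{eq:graphs} are $\mathcal{A}$-closed.

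Finally, the functions $S\mapsto2\cdot1_S(\gamma)-1$, $\gamma\in\Gamma$, span
an isometric copy of $\ell_1(\Gamma)$ in $C(2^\Gamma)$.
\end{proof}

\begin{corollary}\label{cor:ind}
Let $X$ be a normed space that contains $\ell_1(\mathfrak{c})$ and embeds into
$C(2^{\mathfrak{c}})$. Under the continuum hypothesis, every activation is
sequentially universal on $X$. On the other hand, it is relatively consistent
with ZFC that every such space carries a bounded Lipschitz function which is
not the pointwise limit of any sequence of topological networks.
\end{corollary}

\begin{proof}
The first assertion follows from Corollary~\ref{cor:omega1}. If $\mathcal{A}$
is countable, the complement of an $\mathcal{A}$-closed subset of $\Gamma^2$ is
a countable union of rectangles. So the rectangle property implies that the
sets $S\times S'$, with $S,S'\subset\Gamma$, generate the $\sigma$-algebra of
all subsets of $\Gamma^2$. Kunen \cite{Kunen} proved that the failure of this
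statement for $\Gamma=\mathfrak{c}$ is relatively consistent with ZFC (see also
\cite[Section~1]{APR}). In that case part 2) of Theorem~\ref{thm:nonsep} gives
the required function.
\end{proof}

\begin{remark}
A cardinal $\kappa$ for which the rectangles generate all subsets of $\kappa^2$
is called a Kunen cardinal. Fremlin \cite{Fremlin} proved that this holds
exactly when the continuous linear functionals on $\ell_1(\kappa)$ generate its
norm Borel $\sigma$-algebra. Avil\'es, Plebanek and Rodr\'iguez
\cite[Theorem~2.8]{APR} proved the corresponding result for point evaluations
on $C(2^\kappa)$. Our patterns are modeled on their ``types'', and the coding
of tuples by a discrete set of vectors follows the same line of argument.

Those theorems give measurability, which allows pointwise limits to be iterated
any countable number of times (compare \cite{Frolik}).
Theorem~\ref{thm:nonsep} gives a single limit, uniform on compact sets. The
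additional ingredient is condition \eqref{eq:flip}, which controls the closure
of an uncountable union of neighborhoods.
\end{remark}

\section{Examples illustrating the main theorems}

We now apply the results to specific input spaces. In Examples~1--4 the
positive statements hold for continuous operators defined on arbitrary subsets
of $X$. The letter $U$ denotes a nonempty open subset of $\R^n$.

\medskip

\noindent\textbf{Example 1.}
Let $X$ be a separable Banach space, with or without the approximation
property. By Theorem~\ref{thm:tri}, the pair $(\sigma,F)$ is sequentially
universal if and only if $F$ is norming. In particular, this holds for $F=X^*$.

For density, the Stone--Weierstrass argument of \cite{Ism} needs only that $F$
separate points. A classical construction shows that this is a weaker
condition. Let $X=c_0$, with coordinates $u_{i,j}$ indexed by $i\ge1$ and
$j\ge0$, and let $F$ be spanned by the functionals
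\[
u\longmapsto u_{i,j}-u_{i,0}/i,\qquad i,j\ge1 .
\]
They separate points, since $u_{i,j}\to0$ as $j\to\infty$. However, the unit
vectors $-(e_{i,1}+\dots+e_{i,n})$ converge in $w(F)$ to $i\,e_{i,0}$. The
$w(F)$-closure of the unit ball is therefore unbounded, and $F$ is not norming.

\medskip

\noindent\textbf{Example 2.}
Let $X=\mathcal{S}(\R^n)$ or $X=\mathcal{D}(U)$, and let $F$ be the span of the
point evaluations. The first space is separable and metrizable. The second is
the union of a sequence of separable Fr\'echet subspaces, one of which contains
any given compact set. Countable bases of these subspaces together form a
$k$-network.

In both spaces, a base of neighborhoods of zero is formed by intersections of
sets
\[
\{u:\ \rho(x)\,|\partial^bu(x)|\le1\ \text{for all } x\},
\]
where $b$ is a multi-index and $\rho\ge0$ is continuous. Each such set is
$w(F)$-closed. Indeed, let $\rho(x)>0$. A difference quotient of order $b$ at
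$x$ is an average of $\partial^bu$ over a small cube $Q$, so on this set its
absolute value is at most $1/\min_Q\rho$. This inequality passes to the
$w(F)$-closure, and we then let the step tend to zero.

Thus $F$ is norming, and $F=F_p$ for the supremum norm $p$. By
Theorem~\ref{thm:pos}, every activation is sequentially universal on these
spaces, even with the point sensors of Chen and Chen.

\medskip

\noindent\textbf{Example 3.}
Let $X$ be one of the Fr\'echet spaces $\R^{\N}$, $C(U)$ or $C^\infty(U)$. They
are separable and have no continuous norm. By Theorem~\ref{thm:tri} and
Corollary~\ref{cor:exp}, the activations ReLU, $\tanh$, softplus and GELU are
sequentially universal on $X$, whereas $e^t$ and $\cosh t$ are not.

\medskip

\noindent\textbf{Example 4.}
Let $X=\mathcal{S}'(\R^n)$ or $X=\mathcal{D}'(U)$, with the strong topology.
Since $\mathcal{S}(\R^n)$ and $\mathcal{D}(U)$ are Montel spaces, this is the
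topology of uniform convergence on their compact subsets. Michael
\cite{Michael} proved that the continuous real functions on an
$\aleph_0$-space form an $\aleph_0$-space in that topology. By Example~2, $X$
has a countable $k$-network. Hence every localizing activation is sequentially
universal on $X$. The sensors are pairings with test functions.

\medskip

\noindent\textbf{Example 5.}
The non-oscillation hypothesis cannot be omitted from
Corollary~\ref{cor:exp}. We show that the bounded entire activation
\[
\sigma(t)=\cos\bigl(e^{t^2}\bigr)
\]
is not sequentially universal on $\R^{\N}$.

Since $\sigma$ is even, every network on $\R^2$ can be written as
$H(z)=c_0+\sum_{i=1}^rc_i\sigma(a_i\cdot z-\theta_i)$, where $a_i\ne0$ and the
pairs $(a_i,\theta_i)$ are distinct up to sign. We claim that
\begin{equation}\label{eq:l1}
\sup_{z\in\R^2}|H(z)|=\sum_{i=0}^r|c_i| .
\end{equation}
Choose $v\in\R^2$ such that the numbers $w_i=a_i\cdot v$ are nonzero and the
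pairs $(w_i,\theta_i)$ are still distinct up to sign. On the line $z=tv$ the
phases are $\phi_i(t)=\exp((w_it-\theta_i)^2)$. Their exponents have
nonconstant differences. After reordering, the derivatives $\phi_i'$ are
positive for large $t$ and $\phi_i'/\phi_{i+1}'\to0$ as $t\to+\infty$.
Prescribe for each phase a value modulo $2\pi$. Starting from a large $t_0$,
let $t_i\ge t_{i-1}$ be the first point at which $\phi_i$ takes its prescribed
value. On $[t_{i-1},t_i]$ the phase $\phi_i$ increases by at most $2\pi$, so
the earlier phases change by $o(1)$ as $t_0\to\infty$. At $t_r$ all phases are
therefore arbitrarily close to the prescribed values, and \eqref{eq:l1}
follows.

Now consider the continuous function
\[
f(u)=\sum_{k=1}^\infty2^{-k}\sin\bigl(16^k(u_{2k}^2+u_{2k+1}^2)\bigr),
\qquad u\in\R^{\N},
\]
and suppose that networks $H_n$ converge to it uniformly on compact sets. The
proof of \eqref{eq:local} used only the continuity of $f$ and the equality
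$f(0)=0$. Hence, for large $n$, we have $|H_n|\le1$ on a fixed neighborhood of
zero. For some $k\ge2$ this neighborhood contains the coordinate plane of the
variables $z=(u_{2k},u_{2k+1})$. Put $\lambda=16^k$ and
$\mu(z)=e^{-|z|^2}\sin(\lambda|z|^2)$. If $\rho$ is continuous, $|\rho|\le1$
and $a\in\R^2$, then rotation invariance and Fubini's theorem give
\[
\Bigl|\int_{\R^2}\rho(a\cdot z)\,\mu(z)\,dz\Bigr|
\le\int_\R e^{-s^2}ds\cdot\Bigl|\int_\R e^{-(1-\mathrm{i}\lambda)s^2}ds\Bigr|
\le\pi\lambda^{-1/2}.
\]
By \eqref{eq:l1}, the restrictions of $H_n$ to the plane satisfy
$|\int H_n\,\mu\,dz|\le\pi4^{-k}$ for large $n$. Dominated convergence yields
\[
\pi4^{-k}\ \ge\ 2^{-k}\int_{\R^2}e^{-|z|^2}\sin^2(\lambda|z|^2)\,dz
=2^{-k}\,\frac{2\pi\lambda^2}{1+4\lambda^2}\ \ge\ 2^{-k}\,\frac{2\pi}{5},
\]
which is false for $k\ge2$.

\medskip

\noindent\textbf{Example 6.}
Let $X$ be a nonseparable reflexive Banach space. Any countable family of
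functionals vanishes at some nonzero vector, since otherwise $X^*$ would be
separable. Hence the norm is not the pointwise limit of a sequence of networks.

Sequential universality also fails on $\ell_\infty$, although countably many
functionals suffice to norm this space. By a theorem of Talagrand
\cite{Talagrand}, some norm-closed subset of $\ell_\infty$ is not a Borel set
for the weak topology. The distance to this set cannot be the pointwise limit
of a sequence of weakly continuous functions. The same conclusion follows for
every space containing $\ell_\infty$, such as $L_\infty(0,1)$.

\medskip

\noindent\textbf{Example 7.}
Let $M[0,1]$ be the space of finite signed Borel measures with the total
variation norm. The Dirac measures span a copy of $\ell_1(\mathfrak{c})$. A
maximal family of mutually singular probability measures represents $M[0,1]$ as
an $\ell_1$-sum of $\mathfrak{c}$ separable spaces $L_1(\nu)$. Its dual ball,
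with the weak$^*$ topology, is then a product of $\mathfrak{c}$ compact
metrizable spaces, and so is a continuous image of $2^{\mathfrak{c}}$.
Therefore $M[0,1]$ embeds into $C(2^{\mathfrak{c}})$; see
\cite[Corollary~2.10 and Remark~2.12]{APR}.

The space $BV(0,1)$, with its usual norm, has the same two properties. Indeed,
$u\mapsto u(0+)\delta_0+u'$ maps it isomorphically onto the space of measures
on $[0,1)$.

So does the space $AP(\R)$ of real Bohr almost periodic functions with the
supremum norm. By Kronecker's theorem, the functions $\cos(\lambda t)$, with
$\lambda$ in a basis of $\R$ over $\mathbb{Q}$, span a copy of
$\ell_1(\mathfrak{c})$. Moreover, $AP(\R)$ is the space of continuous functions
on the Bohr compactification of $\R$, which is a product of $\mathfrak{c}$
copies of the compact metrizable dual group of $\mathbb{Q}$.

Corollary~\ref{cor:ind} applies to all three spaces. In particular, if ZFC is
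consistent, it neither proves nor refutes that every continuous operator
$BV(0,1)\to C(K;\R^m)$ is the limit of a sequence of ReLU topological
DeepONets. This holds both for pointwise convergence and for uniform
convergence on compact sets.

\section{Conclusion}

We have characterized, for admissible activations and sensors, the continuous
operators that are limits of a single sequence of topological DeepONets. With
the standard activations, every continuous operator is such a limit on
separable metrizable spaces and on the spaces of test functions and
distributions. Beyond normed spaces the Tauber--Wiener condition is no longer
sufficient, and we identified the separable metrizable spaces on which it
remains so. For inputs in $BV(0,1)$, $M[0,1]$ or $AP(\R)$, the question is
independent of ZFC.

On separable metrizable spaces, the classification is complete for activations
that are localizing or non-oscillating. For the remaining activations,
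Example~5 shows that our necessary condition is not sufficient, and we do not
know an exact criterion.

\end{document}
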